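# Conventions and Anticipated Responsibility Are Complete for Finite-Order Coordination in Multiagent Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anticipating responsibility has been proposed as a way for agents with a shared goal to choose compatible plans without communicating. We determine the power of this method when plan sets and information structures are finite. The agents start from a minimal convention, an irreducible repertoire of plans that loses no solution under their commonly known assumptions. In each round they avoid anticipated active responsibility for failure and minimise anticipated passive responsibility, given that everyone has completed the earlier rounds. We prove that $k$ rounds are at least as strong as every solution-preserving rule that uses $k$ orders of belief. In any solvable information structure, the game left by such a rule contains an exact copy of the game left by anticipation. When the common assumptions only restrict which states and observations occur together, one information structure decides whether anticipation always succeeds. If the goal is also the only objective, then the least worst-case failure probability of order-$k$ protocols with shared randomness is eventually zero, is $\Theta(1/k)$, or is bounded away from zero. Anticipation with random stopping and a precomputed final choice comes within $O(1/k)$ of this optimum.

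## 1 Introduction

Responsibility is usually assigned after the event, but an agent can also ask beforehand what a plan might make it responsible for. Parker, Grandi and Lorini [20] formalised this idea in multiagent planning and proposed that it lets agents coordinate without communication. They use two notions from [18]. An agent is *actively* responsible for a failure if its plan made an avoidable failure certain. It is *passively* responsible if it could have prevented the failure by changing its own plan. They prove that an attainable goal is attained if no agent anticipates passive responsibility for its failure.

This condition is demanding. It already fails for two vehicles that must cross a junction at different times, since every crossing time risks an avoidable collision. The agents can do better by reasoning about one another, because a plan that my partner has rejected is no longer a risk that I need to anticipate. This leads to the question behind the proposal. How much coordination can be obtained from responsibility, and could some other way of reasoning obtain more?

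We answer this question for finite plan sets and finite information structures. We compare anticipation with all rules that select plans using $k$ orders of belief and that are *safe*, meaning that they never cost the team a solution. A competing rule may use probabilities, treat agents asymmetrically and be arbitrarily hard to compute. A safe rule of order zero is a *convention*, and anticipation starts from a minimal one.

Our main result, Theorem 2, is that no competing rule does better. In every solvable information structure, the game left by a safe rule of order $k$ contains a copy of the game left by $k$ rounds of anticipation, with the same successes and failures. Any miscoordination that anticipation leaves possible is therefore possible under the other rule, in the same world. This holds for any number of agents, with additional shared values, and with commonly known assumptions about what the agents observe and fail to know.

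We then consider common assumptions that only restrict which states and observations occur together. Here a single test gives the exact order of belief needed for guaranteed coordination (Theorem 3). For a single goal, we also determine up to $O(1/k)$ the least failure probability of randomised protocols of order $k$, and show that a protocol based on anticipation attains this bound (Theorem 4).

Section 2 compares these results with earlier work, and Section 3 gives the model and a running example. Section 4 defines higher-order anticipation and states the main theorem. Section 5 treats guaranteed and approximate coordination, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Related Work

The closest work on responsibility continues [20]. Parker, Grandi and Lorini [21] relate responsibility for several values to dominance and regret. De Giacomo et al. [5] relate active and passive responsibility to winning, dominant and best-effort strategies. We take the link between passive responsibility and dominance from these papers. Both consider one agent's choice against an environment whose reasoning is not modelled.

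Goranko, Kuusisto and Rönnholm [9] compare principles for coordination without communication, including iterated weak dominance, in commonly known win-lose games. Our agents have private information, so the obstacle is the one found in coordinated attack [10] and the electronic mail game [23].

The two elimination steps that we use are known algorithms. In constraint satisfaction they are arc consistency [19] and neighbourhood substitution [8], and Hansen, Bernstein and Zilberstein [12] use iterated dominance to prune team policies. Their safety (Theorem 1) is standard, and our contribution is the converse. Cooper [4] gives stronger substitution rules. These use the identity of neighbouring variables, which finitely many orders of belief do not reveal.

The nearest precedent for Theorem 2 is the structure theorem of Weinstein and Yildiz [25]. Under a richness assumption, each rationalisable action becomes uniquely rationalisable after a change in high-order beliefs. Penta [22] and Chen, Takahashi and Xiong [3] study this question without richness. We borrow the method of forcing a choice from remote orders of belief. Our competing rules need not describe rational or equilibrium behaviour, however, and we obtain an embedding of the whole remaining game at each order, including ties. Layered models of iterated dominance appear in Halpern and Pass [11]. The possibility of matching finite-order beliefs with a common prior is due to Lipman [17].

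Several of our tools come from the theory of homomorphisms. Minimal conventions are a form of core [13], and our forcing argument is related to the frozen colourings of [2, 1]. Larose, Loten and Tardif [16] characterise first-order definable constraint problems by dismantling the square of a core, and they find solutions by dismantling a product. We use their links and their square. For a single goal, the qualitative content of Theorem 3 is close to their results. What it adds is the exact equality of orders and the treatment of values.

Finally, Theorem 4 uses the power structure of Feder and Vardi [7] and the random threshold that Varghese and Lynch [24] use for coordinated attack (see also [14]). Kun et al. [15] connect the constraint problems solved by arc consistency with robust approximation by linear programming. Our theorem concerns the error as a function of the order of belief.

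## 3 Model

### 3.1 Agents, Plans and Outcomes

There are $n$ agents, a finite set $S$ of states and a deterministic action theory $\gamma$. Each agent chooses from a finite set $P$ of plans, for instance all action sequences of a fixed length. We write $m=|P|$. An initial state $s$ and a joint plan $\pi\in P^n$ generate a history $H^{\pi,s,\gamma}$.

The agents share a finite set $\Omega$ of $\mathrm{LTL}_f$ formulas [6]. One of them, $\omega$, is the *goal*, and the others are *values*. The outcome of $\pi$ in $s$ is
$$u(s,\pi)=\{\psi\in\Omega : H^{\pi,s,\gamma}\models\omega\wedge\psi\}.$$
We say that $\pi$ *succeeds* in $s$ if $u(s,\pi)\neq\emptyset$, that is, if the goal holds. The case of a *single goal* is $\Omega=\{\omega\}$. Taking $\omega=\top$ covers teams that have only values, which they may be unable to satisfy everywhere. Our proofs use only the function $u$, so $P$ could equally be a finite set of strategies.

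### 3.2 Common Ground and Information Structures

We first describe what is commonly known before the agents meet.

**Definition 1 (Common Ground).** A common ground $\Gamma$ consists of:

- disjoint finite sets $O_1,\dots,O_n$ of *observations*, with union $O$;
- a set $G\subseteq S\times O_1\times\dots\times O_n$ of *situations*;
- a set of *doubts* $(o,E)$, where $o\in O$ and $E\subseteq G$.

It is *plain* if it has no doubts.

In words, $G$ says which states and observations can occur together. A doubt $(o,E)$ says that an agent who observes $o$ cannot rule out all of $E$. For example, an epistemic equivalence set from [20] can be represented by an observation that occurs only with states in that set, together with one doubt for each of those states.

**Definition 2 (Information Structure).** An information structure over $\Gamma$ has a finite nonempty set $W$ of *worlds* and, for each agent, a finite set of *types*. These sets of types are disjoint. Each type $x$ of agent $i$ has an observation $o(x)\in O_i$. Each world $w$ has a state $s(w)$ and contains one type $x_i(w)$ of each agent $i$. Writing $W(x)$ for the set of worlds containing $x$, we require that:

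1. $g(w)=(s(w),o(x_1(w)),\dots,o(x_n(w)))$ belongs to $G$ for every $w$;
2. each type $x$ has a probability distribution $p_x$ with support exactly $W(x)\ne\emptyset$;
3. for each type $x$ and doubt $(o(x),E)$, some $w\in W(x)$ has $g(w)\in E$.

The structure has a *common prior* if all the $p_x$ are conditionals of one positive distribution on $W$. Beliefs are uniform when we do not specify them. We write $u(w,\pi)$ and $u(g,\pi)$ for the outcome in the state of $w$ or $g$.

A *policy* $\sigma$ assigns a plan to each type, and hence a joint plan $\sigma(w)$ to each world. It is a *solution* if it succeeds in every world, and a structure with a solution is *solvable*. We write $\tau\geq\sigma$ if $u(w,\tau(w))\supseteq u(w,\sigma(w))$ for every $w$. Throughout, $\Gamma$ is fixed and has at least one solvable structure.

**Example 1 (Right of Way).** We adapt the junction of [20]. Each of two vehicles chooses a slot in $\{1,\dots,m\}$ in which to cross, where $m\ge2$. In state $s_1$ vehicle 1 has priority, and success means $\pi_1<\pi_2$. In $s_2$ success means $\pi_2<\pi_1$. In $s_0$ neither has priority, and success means $\pi_1\ne\pi_2$.

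We use two plain grounds, each with one observation per vehicle. The ground $\Gamma_<$ allows $s_1$ and $s_2$, and $\Gamma_{\ne}$ allows all three states. Neither restricts what the vehicles may know about the state or about each other.

### 3.3 Views, Rules and Conventions

The *$k$-view* of a type $x$ of agent $i$ records its first $k$ orders of belief. We put $v_0(x)=o(x)$. The view $v_{k+1}(x)$ consists of $v_k(x)$ together with the distribution under $p_x$ of
$$\big(s(w),\,(v_k(x_j(w)))_{j\ne i}\big).$$

**Definition 3 (Safe Rule).** A *rule of order $k$* is a function $R$ from $k$-views to subsets of $P$. We write $R(x)$ for $R(v_k(x))$, and $R(w)$ for $\prod_iR(x_i(w))$. A policy $\tau$ *follows* $R$ if $\tau(x)\in R(x)$ for every $x$. The rule is *safe* if, for every solution $\sigma$ of every structure, some $\tau\ge\sigma$ follows $R$. A *protocol* is a rule that always allows exactly one plan.

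With a single goal, a rule is safe exactly when it leaves every solvable structure solvable. A safe protocol then achieves the goal in every world of every solvable structure.

**Definition 4 (Convention).** A convention is a safe rule $C$ of order zero. It is *minimal* if no other convention $C'$ satisfies $C'(o)\subseteq C(o)$ for all $o$.

The trivial convention allows every plan, so a minimal convention exists. It is chosen once, without reference to the information structure.

**Example 1 (continued).** If only $s_0$ were possible, a minimal convention would give each vehicle one fixed slot. For $\Gamma_<$ and $\Gamma_{\ne}$, consider a *chain* of types $y_1,\dots,y_m$ belonging alternately to the two vehicles. It has one world for each pair $y_j,y_{j+1}$, in which $y_j$ has priority. Its only solution gives slot $j$ to $y_j$. Either vehicle can start the chain, so these two grounds have only the trivial convention.

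## 4 Formalising Higher-Order Anticipation

### 4.1 Active and Passive Responsibility

Suppose that each type $y$ has narrowed its choice to a set $D(y)$. A *$D$-scenario* for a type $x$ of agent $i$ is a pair $(w,c)$ with $w\in W(x)$ and $c\in\prod_{j\ne i}D(x_j(w))$. We write $(a,c)$ for the joint plan in which $i$ performs $a$ and the others perform $c$.

**Definition 5 (Anticipated Responsibility).** Let $a\in D(x)$.

1. Type $x$ *anticipates active responsibility* in $a$ if there is a world $w\in W(x)$ such that $(a,c)$ fails in every $D$-scenario $(w,c)$. Otherwise $a$ is *viable*.
2. The *anticipated passive responsibility* $\mathrm{Resp}(a)$ is the set of triples $(w,c,\psi)$ such that $(w,c)$ is a $D$-scenario, $\psi\notin u(w,(a,c))$, and $\psi\in u(w,(b,c))$ for some $b\in D(x)$.

These are the notions of [20], restricted to the plans still under consideration. Active responsibility also requires that the failure be avoidable. This is automatic when some solution follows $D$, as will be the case in solvable structures.

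Write $a\preceq b$ if $\mathrm{Resp}(b)\subseteq\mathrm{Resp}(a)$. The set $\mathrm{Resp}(a)$ consists of the triples attained by some plan in $D(x)$, minus those attained by $a$. Hence
$$a\preceq b\iff u(w,(a,c))\subseteq u(w,(b,c))\text{ for every $D$-scenario }(w,c).\tag{1}$$

### 4.2 Anticipating the Anticipation of Others

**Definition 6 (Higher-Order Anticipation).** Fix a convention $C$ and an ordering of $P$. Put $L_0(x)=C(o(x))$. To obtain $L_{k+1}(x)$, apply Definition 5 with $D=L_k$ and proceed as follows.

1. Discard the plans in which $x$ anticipates active responsibility.
2. Among the remaining plans, keep those whose anticipated passive responsibility is minimal under inclusion. If several have the same set $\mathrm{Resp}$, keep only the first.

In words, each agent avoids active responsibility and minimises passive responsibility, on the assumption that everyone has completed the previous round.

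**Theorem 1.** *For every convention $C$ and every $k$, anticipation $L_k$ is a safe rule of order $k$.*

**Example 1 (continued).** Both steps are needed. Let $m=3$ and take one world with state $s_1$. The first step alone leaves $\{1,2\}$ and $\{2,3\}$, which allows a collision. The second selects slots 1 and 3. Now let $m=2$, and take one type per vehicle and two worlds with states $s_1$ and $s_0$. The second step alone removes nothing, while the first selects slots 1 and 2.

### 4.3 Optimality in Plan Selection

We can now state the main result.

**Theorem 2.** *Let anticipation start from a minimal convention. Let $R$ be a safe rule of order $k$, and let $M$ be a solvable information structure. Then there are injections $\iota_x:L_k(x)\to R(x)$, one for each type of $M$, such that*
$$u(w,\iota(\pi))=u(w,\pi)\qquad\text{for every world $w$ and every }\pi\in L_k(w),$$
*where $\iota$ acts componentwise. The conclusion holds even if $R$ is only safe on structures with a common prior.*

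*Proof (sketch).* We build a solvable structure with one copy of $x$ for each $a\in L_k(x)$. All these copies have the $k$-view of $x$. Beyond order $k$, their beliefs lead to a structure that needs every plan of the minimal convention. A policy that matches the intended solution must then give the copies distinct plans, which reproduce the outcomes of the plans in $L_k(x)$. Since $R$ cannot distinguish the copies, it must allow all of these plans at $x$. The full proof is in Section A.1. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, $|L_k(x)|\le|R(x)|$ for every type $x$. If $\psi\in\Omega$ and every joint plan in $R(w)$ achieves $\omega\wedge\psi$ in $w$, then so does every joint plan in $L_k(w)$.*

Thus anticipation guarantees the goal wherever any safe rule of the same order does. One might try to narrow the choice further by using regret, contributive responsibility or the probability of being responsible. Any such refinement of order $k$ that removes one more plan in a solvable structure is unsafe.

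Applying Theorem 2 to two versions of anticipation also shows that the remaining game is unique up to renaming plans. It depends neither on the minimal convention chosen nor on the ordering used for ties.

The convention can be dropped when the competing rule does not rely on knowing which states exist. Let $\Gamma$ be plain. For each joint plan $\pi$, add a new state in which only $\pi$ succeeds, and allow this state with all observations. This can be expressed with fresh propositions and a goal that refers to actions, as in [20]. Call the resulting plain ground $\Gamma^+$.

**Corollary 2.** *Let $\Gamma$ be plain, and let $R$ be a rule of order $k$ that is safe over $\Gamma^+$. On every solvable structure over $\Gamma$, the conclusion of Theorem 2 holds for anticipation starting from all plans.*

*Proof.* The one-world structures with the new states show that $\Gamma^+$ has only the trivial convention. Every structure over $\Gamma$ is a structure over $\Gamma^+$, so Theorem 2 applies. ∎

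This covers any rule that is safe in every domain and uses only its view and the outcomes in the states that occur in that view.

**Example 1 (continued).** The restriction to finite order is necessary. Over $\Gamma_{\ne}$, anticipation removes nothing in the one-world structure with state $s_0$. Yet no solution is lost by giving slot $i$ to vehicle $i$ whenever $s_0$ is common knowledge. This instruction has no finite order. It becomes available as a convention when $s_0$ is made part of the common ground.

## 5 Deciding and Approximating Coordination

In this section $\Gamma$ is plain and anticipation starts from a minimal convention $C$. For $g=(s,o_1,\dots,o_n)$ we write $C(g)=\prod_iC(o_i)$.

### 5.1 Guaranteed Coordination

There are infinitely many information structures, but one of them is the hardest. The *square* has a world $(g,\pi,\pi')$ for each situation $g$ and each pair $\pi,\pi'\in C(g)$ of joint plans that succeed in $g$. This world has situation $g$, and the type of agent $i$ in it is $(o_i,\pi_i,\pi'_i)$. The square has two evident solutions: every type performs its first plan, or every type performs its second.

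**Theorem 3.** *Let $\Gamma$ be plain and $C$ minimal. For each $k$ the following are equivalent.*

1. *There is a safe protocol of order $k$.*
2. *In every solvable structure, $L_k$ leaves exactly one plan to each type.*
3. *In the square, $L_k$ leaves exactly one plan to each type.*

*If these conditions hold for some $k$, then they hold for every $k\ge|O|m^3$.*

We can therefore decide whether a safe protocol of finite order exists, and find its least order, by running anticipation on the square. Each round takes polynomial time in the size of the structure and the explicit table of $u$. A minimal convention can be found by a finite search, described after Lemma 2. We do not claim that this search is efficient.

### 5.2 Coordination with a Risk of Failure

Now suppose that there is a single goal. A *randomised protocol* of order $k$ is a protocol of order $k$ drawn at random for the whole team, independently of the structure and the world. Its *risk* is the supremum of its failure probability over all worlds of all solvable structures. Let $\varepsilon_k$ be the infimum of these risks.

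A *stalemate* is a tuple $(g,D_1,\dots,D_n)$, with $\emptyset\ne D_i\subseteq C(o_i)$, such that every plan in every $D_i$ is part of a joint plan in $\prod_jD_j$ that succeeds in $g$. Let $Q$ be the structure whose worlds are the stalemates, where agent $i$ has type $(o_i,D_i)$. Put
$$\varepsilon^*=\min_\mu\ \max_{q}\ \Pr_{f\sim\mu}[f\text{ fails in }q],$$
where $\mu$ ranges over distributions on policies of $Q$, and $q$ ranges over its worlds. This is a finite linear program. Its value is zero exactly when $Q$ is solvable.

*Randomly stopped anticipation* is the following randomised protocol. The team draws $t$ uniformly from $\{0,\dots,k\}$, and independently draws $f$ from an optimal $\mu$. Type $x$ performs $f(o(x),L_t(x))$, or a default plan if this pair is not a type of $Q$.

**Theorem 4.** *Let $\Gamma$ be plain, $C$ minimal and $\Omega=\{\omega\}$. Then for every $k$,*
$$\varepsilon^*\le\varepsilon_k\le\varepsilon^*+\frac{n(m-1)}{k+1},$$
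*and the risk of randomly stopped anticipation satisfies the upper bound. Exactly one of the following holds.*

1. *The conditions of Theorem 3 hold at some order, and $\varepsilon_k=0$ for all $k\ge|O|m^3$.*
2. *They hold at no order, $Q$ is solvable, and $\varepsilon_k=\Theta(1/k)$.*
3. *$Q$ is unsolvable, and $\varepsilon_k\ge\varepsilon^*>0$ for all $k$.*

The constants in case 2 depend on the domain and the common ground. Shared randomness is essential in that case. Suppose instead that agents randomise independently, and choose a most likely plan at each view. Outside case 1, the resulting protocol fails in some world of a solvable structure. The agents perform that failing joint plan with probability at least $m^{-n}$, whatever the order.

**Example 1 (continued).** The junction exhibits all three cases, as we verify in Section A.2.

| Ground | Slots | Optimal risk |
|---|---|---|
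| $\Gamma_<$ | $m\ge2$ | zero for $k\ge m-1$ |
| $\Gamma_{\ne}$ | $m=2$ | $\Theta(1/k)$ |
| $\Gamma_{\ne}$ | $m=3$ | bounded away from zero |

Over $\Gamma_<$ there is no safe protocol of order at most $(m-3)/2$. The bound in Theorem 3 must therefore grow at least linearly with the number of plans.

## 6 Conclusions and Future Work

We have shown that, in finite models, a minimal convention followed by the anticipation of active and passive responsibility is optimal among safe rules at each order of belief. For plain grounds this yields an exact test for guaranteed coordination. For plain grounds with a single goal it also yields a randomised protocol whose risk is within $O(1/k)$ of the optimum.

Our notion of safety does not allow a loss in one world to be exchanged for a gain in another. Teams that maximise expected utility can make such exchanges, and numerical degrees of responsibility may be the right tool for them. It also remains to treat agents with different goals, plans of unbounded length, and the results of Section 5 for grounds with doubts.

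## A Supplementary Material

The proofs below use no external results.

### A.1 Formalising Higher-Order Anticipation

#### Revising plans

Fix a structure and a convention $C$. For $t\ge1$, the following facts are immediate from Definition 6, with viability and $\preceq$ taken relative to $L_{t-1}$.

- Every plan in $L_t(x)$ is viable.
- Distinct plans in $L_t(x)$ are incomparable under $\preceq$.
- For each viable $a\in L_{t-1}(x)$ we can fix a plan $r_t^x(a)\in L_t(x)$ with $a\preceq r_t^x(a)$.

Define partial maps $\rho_t^x:C(o(x))\to L_t(x)$ by $\rho_0^x=\mathrm{id}$ and $\rho_t^x=r_t^x\circ\rho_{t-1}^x$. Thus $\rho_t^x(z)$ is undefined if the successive revisions of $z$ reach a plan that is not viable. We omit $x$ when it is clear. In a given world, $\rho_t$ acts on tuples componentwise, using the types of that world.

**Lemma 1.** *Let $x$ be a type and let $z\in C(o(x))$.*

*(a) If $\rho_t(\pi)$ is defined in a world $w$, then $u(w,\pi)\subseteq u(w,\rho_t(\pi))$.*

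*(b) Let $t\ge1$. Suppose that for each $w\in W(x)$ there is a tuple $z'$ of plans for the other agents such that $\rho_{t-1}(z')$ is defined and $(z,z')$ succeeds in $w$. Then $\rho_t(z)$ is defined.*

*(c) If a solution $\sigma$ follows $C$, then $\rho_t\sigma$ is defined at every type and $\rho_t\sigma\ge\sigma$.*

*(d) Let $t\ge1$ and $a\in L_t(x)$. Suppose that for each $L_{t-1}$-scenario $(w,c)$ in which $(a,c)$ succeeds, there is a tuple $z'$ with*
$$\rho_{t-1}(z')=c\qquad\text{and}\qquad u(w,(a,c))\subseteq u(w,(z,z')).$$
*Then $\rho_t(z)=a$.*

*Proof.* (a) We use induction on $t$, the case $t=0$ being trivial. Pass from $\rho_{t-1}(\pi)$ to $\rho_t(\pi)$ one component at a time. Every intermediate tuple lies in $L_{t-1}(w)$, so by (1) no step removes a formula from the outcome.

(b) Suppose that $\rho_j(z)$ is defined for some $j<t$. For each $w\in W(x)$, part (a) shows that $(\rho_j(z),\rho_j(z'))$ succeeds in $w$. Hence $\rho_j(z)$ is viable relative to $L_j$, and $\rho_{j+1}(z)$ is defined. The claim follows by induction on $j$.

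(c) If $\rho_{t-1}\sigma$ is defined everywhere, then so is $\rho_t\sigma$, by (b) with the tuples supplied by $\sigma$. The inequality is (a).

(d) Since $a$ is viable, each $w\in W(x)$ has a scenario in which $a$ succeeds. So (b) applies, and $\rho_t(z)$ is defined. Put $b=\rho_{t-1}(z)$. In each scenario in which $a$ succeeds, (a) gives
$$u(w,(a,c))\subseteq u(w,(z,z'))\subseteq u(w,(b,c)).$$
In every other scenario $u(w,(a,c))$ is empty. Thus $a\preceq b\preceq\rho_t(z)$. Both $a$ and $\rho_t(z)$ lie in $L_t(x)$, so they are equal. ∎

**Proof of Theorem 1.** The set $L_0(x)$ depends only on $v_0(x)$. By (1), the set $L_{t+1}(x)$ depends only on $L_t(x)$ and on the set of tuples $(s(w),(L_t(x_j(w)))_{j\ne i})$ for $w\in W(x)$. By induction, $v_{t+1}(x)$ determines these data. So $L_k$ is a rule of order $k$.

Given a solution $\sigma$, the safety of $C$ gives a solution $\sigma'\ge\sigma$ that follows $C$. By Lemma 1(c), $\rho_k\sigma'$ follows $L_k$ and satisfies $\rho_k\sigma'\ge\sigma$. ∎

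In particular, every $L_k(x)$ in a solvable structure is nonempty.

#### Minimal conventions

From now on $C$ is minimal. Let $P(o)$ be the set of plans that some solution of some structure assigns to a type with observation $o$. A *translation* is a family $e$ of maps $e_o:P(o)\to P(o)$ such that
$$u(g,\pi)\subseteq u(g,e(\pi))\qquad\text{for all $g=(s,o_1,\dots,o_n)\in G$ and }\pi\in\textstyle\prod_iP(o_i).$$
Translations are closed under composition, and $e\sigma\ge\sigma$ for every solution $\sigma$. Hence the image of a translation is a convention.

The *anchor* $A$ has a type $(o,a)$ with observation $o$ for each $a\in C(o)$. It has a world $(g,\pi)$ for each situation $g$ and each $\pi\in\prod_iC(o_i)$ that succeeds in $g$. This world has situation $g$ and types $(o_i,\pi_i)$. Put $\sigma_A(o,a)=a$.

**Lemma 2.** *The anchor is an information structure over $\Gamma$, with solution $\sigma_A$. For each policy $\tau\ge\sigma_A$ on $A$, there is a translation $e$ with values in $C$ such that $e\tau=\sigma_A$.*

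*Proof.* Define $U$ in the same way as $A$, with $P(o)$ in place of $C(o)$. Let $a\in P(o)$, and take a solution $\sigma$ that assigns $a$ to a type $x$ with observation $o$. Each $w\in W(x)$ gives a world $(g(w),\sigma(w))$ of $U$ containing $(o,a)$. So $(o,a)$ occurs in a world and satisfies its doubts. Thus $U$ is a structure, with solution $(o,a)\mapsto a$.

Since $C$ is safe, some policy on $U$ follows $C$ and is at least as good as this solution. That policy is itself a solution, so its values lie in the sets $P(o)$. It is therefore a translation with values in $C$.

Let $f$ be any translation with values in $C$. By minimality, both $f$ and $f\circ f$ have image exactly $C$. Hence $C(o)\subseteq P(o)$, and $f$ permutes each $C(o)$. A suitable power of $f$ is then a translation $e_0$ with values in $C$ that fixes $C$ pointwise.

If $a\in C(o)$ and a world $(g,\pi)$ of $U$ contains $(o,a)$, then $(g,e_0(\pi))$ is a world of $A$ containing $(o,a)$. So every type of $A$ occurs in a world and satisfies its doubts. This proves the first claim.

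Now let $\tau\ge\sigma_A$. Since $\tau$ is a solution, we can regard it as a family of maps $C(o)\to P(o)$. These maps never remove a formula from an outcome. So $f=e_0\tau e_0$ is a translation with values in $C$, and $f^p$ fixes $C$ pointwise for some $p\ge1$. Put $e=f^{p-1}e_0$. For $a\in C(o)$ we have
$$e(\tau(a))=f^{p-1}e_0\tau e_0(a)=f^p(a)=a.\qquad∎$$

The first part of this proof also shows that a rule of order zero is safe exactly when it contains the image of a translation. For a plain ground, the sets $P(o)$ can be read from the one-world structures. A minimal convention can then be found by enumerating the translations.

#### The layered structure

Let $M$ be any structure, with set of worlds $W$. Consider sets $D_t(x)\subseteq C(o(x))$ for $0\le t\le k$. We call them *supported* if, whenever $t\ge1$, $a\in D_t(x)$ and $w\in W(x)$, there is a $D_{t-1}$-scenario $(w,c)$ in which $(a,c)$ succeeds. The sets $L_t$ are supported.

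Given supported sets, we define $N=N_k(M,D)$ by extending the anchor.

- **Types.** For $1\le t\le k$ and $a\in D_t(x)$, add a type $[x,a,t]$ with observation $o(x)$. We call $t$ its *level*. The notation $[x,a,0]$ denotes the type $(o(x),a)$ of $A$.
- **Worlds.** Add a world $(w,\pi,\ell)$ whenever $w\in W$, the vector $\ell\in\{0,\dots,k\}^n$ satisfies $\max\ell-\min\ell\le1$, each $\pi_i$ lies in $D_{\ell_i}(x_i(w))$, and $\pi$ succeeds in $w$. This world has state $s(w)$ and types $[x_i(w),\pi_i,\ell_i]$. We say that it lies *over* $w$.

Extend $\sigma_A$ to a policy $\sigma_N$ by putting $\sigma_N[x,a,t]=a$.

**Lemma 3.** *There is a common prior that makes $N$ an information structure over $\Gamma$, with solution $\sigma_N$, in which*
$$v_j([x,a,t])=v_j(x)\qquad\text{whenever }j\le t.$$
*Besides the worlds of $A$, it has at most $(k+1)(2m)^n|W|$ worlds.*

*Proof.* A world over $w$ has situation $g(w)$, and $\sigma_N$ succeeds in it. There are at most $(k+1)2^n$ choices of $\ell$, which gives the size bound.

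Say that $(w,\pi,\ell)$ is *owned* by its $i$-th type if $\ell_i\ge1$ and $\ell_j=\ell_i-1$ for all $j\ne i$. Each world has at most one owner. Let $t\ge1$. Since the sets are supported, $[x,a,t]$ owns a world over each $w\in W(x)$. Conversely, every world containing $[x,a,t]$ lies over a world in $W(x)$. So this type occurs in a world and satisfies its doubts. The types of $A$ do so by Lemma 2.

We next assign positive weights to the worlds. Give weight 1 to every world without an owner, including the worlds of $A$. Then process the levels $t=k,k-1,\dots,1$, and consider a type $\xi=[x,a,t]$. A world that contains $\xi$ but is not owned by it either has no owner or has an owner of level $t+1$. In both cases it already has a weight. For a sufficiently large $\lambda$, we can therefore give positive weights to the worlds owned by $\xi$ so that, for each $w\in W(x)$, the worlds over $w$ containing $\xi$ have total weight $\lambda p_x(w)$.

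Normalise the weights, and define all beliefs by conditioning. For $t\ge1$, the belief of $[x,a,t]$ then projects to $p_x$.

We prove the equality of views by induction on $j$. For $j=0$ the observations agree. Let $j+1\le t$. In a world over $w$ containing $[x,a,t]$, every type has level at least $t-1\ge j$. By induction it has the same $j$-view as the corresponding type of $w$. The states also agree, and the belief projects to $p_x$. Hence the $(j+1)$-views agree. ∎

**Lemma 4.** *Let $M$ be solvable and let $N=N_k(M,L)$. For each policy $\tau\ge\sigma_N$, there is a translation $e$ with values in $C$ such that*
$$\rho_t^x\big(e\tau[x,a,t]\big)=a\qquad\text{for all types $x$ of $M$, all $t\le k$ and all }a\in L_t(x).$$
*Here the maps $\rho_t^x$ are those of $M$.*

*Proof.* Apply Lemma 2 to the restriction of $\tau$ to $A$. This gives $e$ and proves the case $t=0$. Since $\tau$ is a solution of $N$, the policy $e\tau$ is defined on all of $N$. It follows $C$ and satisfies $e\tau\ge\sigma_N$.

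Let $t\ge1$, let $x$ be a type of agent $i$, and put $z=e\tau[x,a,t]$. Take an $L_{t-1}$-scenario $(w,c)$ in which $(a,c)$ succeeds. For $j\ne i$ put
$$z'_j=e\tau[x_j(w),c_j,t-1].$$
By induction, $\rho_{t-1}(z')=c$. The structure $N$ contains the world $(w,(a,c),\ell)$ with $\ell_i=t$ and all other levels equal to $t-1$. In this world, $e\tau\ge\sigma_N$ gives $u(w,(a,c))\subseteq u(w,(z,z'))$. Lemma 1(d) now gives $\rho_t^x(z)=a$. ∎

**Proof of Theorem 2.** Let $N=N_k(M,L)$, with the common prior of Lemma 3. Since $R$ is safe on $N$, some $\tau\ge\sigma_N$ follows $R$. Define
$$\iota_x(a)=\tau[x,a,k].$$
The type $[x,a,k]$ has the $k$-view of $x$, so $\iota_x(a)\in R(x)$. Lemma 4 gives a translation $e$ with $\rho_k^x(e\,\iota_x(a))=a$. In particular, $\iota_x$ is injective.

Let $\pi\in L_k(w)$. If $\pi$ succeeds in $w$, then $(w,\pi,(k,\dots,k))$ is a world of $N$, and $\tau\ge\sigma_N$ gives $u(w,\pi)\subseteq u(w,\iota(\pi))$. If $\pi$ fails, this inclusion is trivial.

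For the converse, note that $\iota_x(a)\in P(o(x))$, because $\tau$ is a solution. The definition of a translation and Lemma 1(a) give
$$u(w,\iota(\pi))\subseteq u(w,e\,\iota(\pi))\subseteq u(w,\rho_k e\,\iota(\pi))=u(w,\pi).\qquad∎$$

Corollary 1 follows at once, since $\iota$ maps $L_k(w)$ into $R(w)$ and preserves outcomes.

### A.2 Deciding and Approximating Coordination

As $\Gamma$ is now plain, the square and $Q$ are information structures over $\Gamma$. Their types are those that occur in at least one of their worlds.

**Proof of Theorem 3.** Condition 1 implies condition 2 by Theorem 2, since the sets $L_k(x)$ are nonempty. Under condition 2, use $L_k$ on the views that occur in solvable structures and a default plan on all other views. This is a safe protocol by Theorem 1. Condition 2 also implies condition 3, because the square is solvable.

Assume condition 3. If $k=0$, the types $(o,a,a)$ show that every nonempty $C(o)$ is a singleton, and condition 2 follows. So let $k\ge1$.

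Let $\sigma^1(o,a,b)=a$ and $\sigma^2(o,a,b)=b$ be the two solutions of the square. Using the revision maps of the square, put $h_t=\rho_t\sigma^1$ and $h'_t=\rho_t\sigma^2$. By Lemma 1(c), these policies are defined everywhere, with $h_t\ge\sigma^1$ and $h'_t\ge\sigma^2$. Condition 3 gives $h_k=h'_k$.

Now fix a solvable structure $M$, and let $\rho$ denote its revision maps. We claim that
$$\rho_t^x\big(h_t(o(x),a,b)\big)=a\tag{2}$$
whenever $a,b\in L_t(x)$ and $(o(x),a,b)$ is a type of the square. For $t\ge1$ the last requirement is automatic, since $a$ and $b$ are both viable.

The case $t=0$ is immediate. Let $t\ge1$, and put $\xi=(o(x),a,b)$ and $z=h_t(\xi)$. Take an $L_{t-1}$-scenario $(w,c)$ for $x$ in which $(a,c)$ succeeds. Since $b$ is viable, there is an $L_{t-1}$-scenario $(w,d)$ in which $(b,d)$ succeeds. Then
$$q=(g(w),(a,c),(b,d))$$
is a world of the square containing $\xi$. For each other agent $j$, put $z'_j=h_{t-1}(o(x_j(w)),c_j,d_j)$. By induction, $\rho_{t-1}(z')=c$.

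In the square, $(q,z')$ is an $L_{t-1}$-scenario for $\xi$, and $h_{t-1}(\xi)\preceq z$. The worlds $q$ and $w$ have the same state. Hence
$$u(w,(a,c))\subseteq u(q,h_{t-1}(q))\subseteq u(w,(z,z')).$$
Lemma 1(d), applied in $M$, proves (2).

By symmetry, $\rho_t^x(h'_t(o(x),a,b))=b$. Since $h_k=h'_k$, any two plans $a,b\in L_k(x)$ are equal. This is condition 2.

Finally, the square has at most $|O|m^2$ types, each starting with at most $m$ plans. If a round removes no plan, then no later round does. So the sets $L_k$ in the square are constant for $k\ge|O|m^3$. ∎

**Proof of Theorem 4.** *Upper bound.* Randomly stopped anticipation has order $k$ by Theorem 1. Fix a world $w$ of a solvable structure. The $n$ sets $L_t(x_i(w))$ are nonempty and decrease with $t$. So there are at most $n(m-1)$ values of $t$ for which round $t+1$ changes one of them.

For every other $t$, all the plans in these sets are viable relative to $L_t$. Thus
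$$\big(g(w),L_t(x_1(w)),\dots,L_t(x_n(w))\big)$$
is a stalemate. Conditional on such a $t$, the protocol fails in $w$ with probability at most $\varepsilon^*$. Its risk is therefore at most $\varepsilon^*+n(m-1)/(k+1)$.

*Lower bound.* A randomised protocol of order $k$ induces a distribution on the policies of $Q$. It therefore fails with probability at least $\varepsilon^*$ in some world $q$ of $Q$.

For each type $(o,B)$ of $Q$ and each $t$, put $D_t(o,B)=B$. These sets are supported, by the definition of a stalemate. So $N_k(Q,D)$ is solvable by Lemma 3. It contains a world $(q,\pi,(k,\dots,k))$, which has the same state and the same $k$-views as $q$. The protocol fails there with the same probability. Hence $\varepsilon_k\ge\varepsilon^*$.

*The three cases.* If the conditions of Theorem 3 hold at some order, then $\varepsilon_k=0$ for $k\ge|O|m^3$. The lower bound then gives $\varepsilon^*=0$, so $Q$ is solvable. If $Q$ is unsolvable, then $\varepsilon^*>0$ and we are in case 3.

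In the remaining case $\varepsilon^*=0$, so the upper bound gives $\varepsilon_k=O(1/k)$. Let $M$ be the square. For every $k$, some type $x$ of $M$ has distinct plans $a,b\in L_k(x)$. By Lemma 3, the solvable structure $N=N_k(M,L)$ has at most $\beta(k+1)$ worlds, where $\beta$ does not depend on $k$.

With a single goal, every solution $\tau$ of $N$ satisfies $\tau\ge\sigma_N$. By Lemma 4, it must give different plans to $[x,a,k]$ and $[x,b,k]$. These types have the same $k$-view, so every protocol of order $k$ fails in some world of $N$. For a randomised protocol, the failure probabilities in the worlds of $N$ therefore sum to at least 1. Hence $\varepsilon_k\ge1/(\beta(k+1))$. ∎

**Verification of Example 1.** *The ground $\Gamma_<$.* Say that $x$ *yields to* $y$ if they share a world in which $y$ has priority. Let $d(x)$ be the greatest number of steps in a sequence that starts at $x$ and in which each type yields to the next, truncated at $m-1$. The view $v_{m-1}(x)$ determines $d(x)$. In a solvable structure no such sequence has more than $m-1$ steps, so $d(x)>d(y)$ whenever $x$ yields to $y$. Choosing slot $d(x)+1$ is therefore a safe protocol of order $m-1$.

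Now take the chain $y_1,\dots,y_m$ with uniform beliefs. By induction on $t$, the view $v_t(y_j)$ depends only on the vehicle when $t\le\min(j-1,m-j)$. If $2k+3\le m$, then $y_{k+1}$ and $y_{k+3}$ have the same $k$-view. They need different slots, so no protocol of order $k$ is safe.

*The ground $\Gamma_{\ne}$ with $m=2$.* Anticipation removes nothing in the one-world structure with state $s_0$, which excludes case 1. The pairs of sets that occur in stalemates are $(\{1\},\{2\})$, $(\{2\},\{1\})$ and $(\{1,2\},\{1,2\})$, the last only in state $s_0$. We solve $Q$ by giving each singleton its own slot, and giving slot $i$ to vehicle $i$ when its set is $\{1,2\}$. So case 2 holds.

*The ground $\Gamma_{\ne}$ with $m=3$.* Suppose that $Q$ has a solution, and let $f_i(B)$ be the slot that it gives to vehicle $i$ with set $B$. The two chains of singletons force $f_i(\{t\})=t$. A two-element set $B$ forms a stalemate in $s_0$ with its complement, so $f_i(B)\in B$. No slot belongs to all three two-element sets. Hence each $f_i$ takes at least two values on them.

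There are only three slots, so $f_1(B)=f_2(B')$ for some two-element sets $B$ and $B'$. But any two such sets form a stalemate in $s_0$, and the supposed solution fails there. So $Q$ is unsolvable and case 3 holds. ∎
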